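\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amssymb,amsfonts,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\fs}{\mathfrak{s}}
\DeclareMathOperator{\Gal}{Gal}
\DeclareMathOperator{\Lie}{Lie}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[Closed forms for linear combinations of bilateral gamma variables]{Linear combinations of bilateral gamma random variables: when the density has a hypergeometric closed form}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
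We determine when the density of a linear combination of independent bilateral gamma (BG) random variables is given, on a half-line, by a finite formula. The formula may use algebraic operations, derivatives, indefinite integrals, solutions of second order linear differential equations, and one-variable generalized hypergeometric or Meijer $G$-functions, nested in any way. Call a signed rate of the combination fractional if its total shape is not an integer. If some fractional rate is positive, such a formula exists on $(0,\infty)$ exactly when there are at most two fractional rates, or there are three, in arithmetic progression, whose shapes satisfy one of two congruence conditions. When no formula exists, the densities of other linear combinations do not help either, unless one of them has the same fractional rates and shapes up to an explicit symmetry. We apply the results to centred Gaussian quadratic forms and to call prices in exponential stock models.
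\end{abstract}

\maketitle

\section{Introduction}\label{intro}

Weighted sums of independent gamma random variables (r.v.s) include all quadratic forms in centred Gaussian vectors, and much work has gone into their distributions. It is commonly said that these have no closed form; see Diaconis and Perlman \cite{DP}. One uses instead infinite series \cite{Mathai,Mos,VU} or numerical schemes such as \cite{KoTa}. Finite formulas are familiar for integer shapes and for two summands. The recent survey \cite{survey} collects such formulas in the chi-square case.

A bilateral gamma (BG) r.v.\ is a difference of two independent gamma r.v.s. Its probability density function (pdf) can be written with a Whittaker function, see K\"uchler and Tappe \cite{KT}. Barman and Vellaisamy \cite{BV} showed that a linear combination $T_n$ of $n$ independent BG r.v.s is a mixture of BG distributions, and so wrote its pdf as a double series of confluent hypergeometric functions. This raises a question. Can the series be summed, that is, replaced by a finite expression in BG densities or other standard special functions? We know of no earlier proof that it cannot, and no list of the cases in which it can.

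We answer the question for all parameter values. A \emph{closed form} will mean any finite nesting of algebraic operations, derivatives, indefinite integrals, solutions of second order linear differential equations, and one-variable ${}_pF_q$ or Meijer $G$-functions (Definition \ref{closed}). Let $\lambda_1<\dots<\lambda_N$ be the signed rates of $T_n$ whose total shapes are not integers, and let $r_1,\dots,r_N$ be the fractional parts of those shapes. If no $\lambda_j$ is positive, the pdf is elementary on $(0,\infty)$. Otherwise, Theorem \ref{main} shows that it has a closed form there if and only if $N\le2$, or
\[
N=3,\qquad \lambda_1+\lambda_3=2\lambda_2,\qquad\text{and}\qquad r_1=r_3\ \text{ or }\ r_1+r_3=2r_2=1 .
\]
Thus, for non-integer shapes and distinct rates, the series already cannot be summed when $n=2$. Next, suppose that the pdf has no closed form. Theorem \ref{compare} shows that it cannot be built from the densities of other linear combinations, unless one of them has the same pairs $(\lambda_j,r_j)$ up to an affine map of the rates and the simultaneous change $r_j\mapsto1-r_j$.

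The proofs use differential Galois theory. Solvability by second order equations was studied by Singer \cite{Singer}, and our computation of the Galois group follows the method of Katz \cite{Katz}. The closest earlier result is that of Fres\'an and Jossen \cite{FJ}. They answered a question of Siegel by finding an $E$-function that is not a polynomial in hypergeometric $E$-functions. We borrow their idea of exploiting the regular polygon formed by the exponents of a hypergeometric equation. Their test, for third order equations, excludes exponents that are neither collinear nor the vertices of an equilateral triangle. It does not apply here, because rates are real and hence collinear. Fres\'an, Lam and Qin \cite{FLQ} allow algebraic arguments, but treat regular singular equations. We allow nested arguments and integrals, need no rationality of the parameters, and obtain necessary and sufficient conditions for the family $T_n$. Nested arguments are removed by a variant of the method of Ax \cite{Ax}; see \cite{BCFN,JK} for related results.

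Section \ref{prelim} defines closed forms and collects the tools. In Section \ref{lin}, we derive a differential system for the pdf and study its Galois group. The two main theorems are proved in Section \ref{forms}. Section \ref{process} treats the associated L\'evy process and call prices.

\section{Preliminary results}\label{prelim}

\subsection{Bilateral gamma distributions}
We write $Ga(\alpha,p)$ for the gamma distribution with rate $\alpha$ and shape $p$. If $X\sim Ga(\alpha,p)$ and $Y\sim Ga(\beta,q)$ are independent, then $X-Y$ has the distribution $BG(\alpha,p,\beta,q)$, with characteristic function (cf)
\[
(1-iz/\alpha)^{-p}(1+iz/\beta)^{-q},\qquad z\in\mathbb R .
\]

\subsection{Closed forms}\label{hyp}
A generalized hypergeometric equation is
\begin{equation}\label{hypeq}
\prod_{j=1}^{m}(\theta+b_j)F=z\prod_{j=1}^{m'}(\theta+a_j)F,\qquad \theta=z\frac{d}{dz},
\end{equation}
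where $m\ge1$, $0\le m'\le m$ and $a_j,b_j\in\C$. After replacing $z$ by $\pm z^{\pm1}$, every ${}_pF_q$ and every Meijer $G$-function solves such an equation. We need the following facts (see \cite[Chapter 3]{Katz} or \cite[Chapter 16]{DLMF}). If $m=m'$, all singularities of \eqref{hypeq} are regular. If $d=m-m'\ge1$, substitute $(z/d)^d$ for $z$. The resulting equation is regular singular at $0$ and has no other finite singularity. At $\infty$, it has $m'$ formal solutions without an exponential factor, and $d$ formal solutions
\begin{equation}\label{hypformal}
e^{\zeta z}z^{\kappa}\big(1+O(1/z)\big),\qquad \zeta^d=1,
\end{equation}
all with the same $\kappa$.

\begin{defn}\label{closed}
An analytic function $f$ on an open interval $I$ has a \emph{closed form} if, on some disc centred in $I$, there is a chain of fields of meromorphic functions
\[
\C(x)=k_0\subset k_1\subset\dots\subset k_\ell,\qquad f\in k_\ell,
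\]
in which $k_i$ is generated over $k_{i-1}$ by a function $f_i$ and its derivatives, and each $f_i$ is of one of the following types.
\begin{itemize}
\item[(A)] $f_i$ is algebraic over $k_{i-1}$.
\item[(B)] $f_i$ solves a homogeneous linear differential equation of order at most two with coefficients in $k_{i-1}$.
\item[(C)] $f_i=F(u)$, where $u\in k_{i-1}$ and $F$ is a local solution of an equation \eqref{hypeq}.
\end{itemize}
\end{defn}

Type (B) includes $e^u$ and $\int u\,dx$ for $u\in k_{i-1}$. Hence the class contains the elementary, error and incomplete gamma functions, as well as Bessel, Whittaker and Heun functions and all BG densities. It is closed under differentiation, indefinite integration and composition. Infinite series, definite integrals with a parameter, inversion of transcendental functions and special functions of several variables are not among the allowed operations.

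\subsection{Tools from differential Galois theory}\label{tools}
Put $\partial=d/dx$. Our differential fields lie in a differential closure $\mathcal U$ of $k_\ell$. This is an algebraically closed differential field with constants $\C$, in which every linear system has a fundamental matrix. A bar over a field denotes algebraic closure.

We regard a system $y'=Ay$ over a field $K$ as a differential module. Its solutions generate the Picard--Vessiot (PV) extension $E/K$. The Galois group $\Gal(E/K)$ is a linear algebraic group acting on the solution space. If $\mathcal F$ has matrix $B(z)$ and $u$ is non-constant, then $\mathcal F(u)$ denotes the module with matrix $u'B(u)$. We use the following standard facts, see \cite[Chapters 1--3 and 8]{PS}.

\begin{itemize}
\item[(G1)] Closed subgroups correspond to intermediate differential fields, and normal subgroups to PV subextensions. Subquotients of tensor constructions on the module, and their homomorphisms, correspond to those of the representation on the solution space. The Lie algebra of $\Gal(E/K)$ consists of the derivations of $E$ over $K$ that commute with $\partial$. It is a $\C$-form of the $E$-space of all derivations of $E$ over $K$.

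\item[(G2)] If $K\subset L$, then $\Gal(EL/L)=\Gal(E/E\cap L)$. This subgroup is normal if $L/K$ is a PV extension, and is the identity component if $L=\overline K$.

\item[(G3)] At $\infty$ there is a basis of formal solutions, each equal to $e^{q}$ times a formal series involving powers and logarithms. The \emph{exponential part} $q$ is a polynomial without constant term in a fractional power of $x$. The Lie algebra of the Galois group contains the element $\xi$ that multiplies each such solution by the coefficient of $x$ in $q$. For a module over $\C(x)$, the group also contains the formal monodromy and the unipotent Stokes matrices, and their product is the monodromy along a large circle. These elements are compatible with tensor constructions and subquotients.
\end{itemize}

A \emph{pseudo-reflection} is an invertible linear map $\gamma$ such that $\gamma-I$ has rank one. The next result is due to Kazhdan--Margulis, Gabber and Beukers--Heckman; see \cite[Theorems 1.4--1.5]{Katz} and \cite{BH}.

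\begin{itemize}
\item[(G4)] A semisimple Lie subalgebra of $\mathfrak{gl}_N(\C)$ that acts irreducibly and is normalized by a pseudo-reflection is conjugate to $\mathfrak{sl}_N$, $\mathfrak{so}_N$ or $\mathfrak{sp}_N$.
\end{itemize}

\section{Linear combinations of BG random variables}\label{lin}

\subsection{Notations}
Let $X_j\sim Ga(\alpha_j,p_j)$ and $Y_j\sim Ga(\beta_j,q_j)$, $1\le j\le n$, be independent. As in \cite{BV}, put
\begin{equation}\label{Tn}
T_n=\sum_{j=1}^n\big(w_j^{(1)}X_j-w_j^{(2)}Y_j\big),
\end{equation}
and let $h_{T_n}$ be its pdf. We take the weights to be non-negative and not all zero, so that sums of gamma r.v.s are included.

The \emph{rates} of $T_n$ are the numbers $\alpha_j/w_j^{(1)}$ and $-\beta_j/w_j^{(2)}$, for the non-zero weights. The \emph{shape} $p(\lambda)$ of a rate $\lambda$ is the sum of the shapes of the terms with that rate. Thus
\[
\phi_{T_n}(z)=\prod_\lambda(1-iz/\lambda)^{-p(\lambda)} .
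\]
A rate is \emph{fractional} if $p(\lambda)\notin\mathbb Z$. Let $\lambda_1<\dots<\lambda_N$ be the fractional rates, let $r_j\in(0,1)$ be the fractional part of $p(\lambda_j)$, and put $\rho=r_1+\dots+r_N$. We call $T_n$ \emph{balanced} if
\begin{equation}\label{bal}
\lambda_j+\lambda_{N+1-j}=\lambda_1+\lambda_N\quad\text{and}\quad r_j+r_{N+1-j}=1,\qquad1\le j\le N .
\end{equation}
Let $h_*$ be the pdf with cf $\phi_*(z)=\prod_{j=1}^N(1-iz/\lambda_j)^{-r_j}$. When $N=0$, put $h_*=0$ away from the origin.

\subsection{A differential system for the density}
Let $\Lambda=\diag(\lambda_1,\dots,\lambda_N)$, and let $R$ be the $N\times N$ matrix with every row equal to $(r_1,\dots,r_N)$. Denote by $\mathcal V$ the module over $\C(x)$ given by
\begin{equation}\label{system}
y'=\Big(-\Lambda+\frac Rx\Big)y .
\end{equation}
Define also
\begin{equation}\label{scalar}
\mathcal Lf=P(\partial)(xf)-Q(\partial)f,\qquad P(s)=\prod_{j=1}^N(s+\lambda_j),\quad Q(s)=\sum_{j=1}^N\frac{r_jP(s)}{s+\lambda_j}.
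\end{equation}
These are forms of the Stein identities in \cite{AAPS,BV}. We give the short derivation.

\begin{lem}\label{ode}
\begin{itemize}
\item[(i)] Let $N\ge1$. The map $y\mapsto x^{-1}\sum_jr_jy_j$ is a bijection from the solutions of \eqref{system} to those of $\mathcal Lf=0$. Away from $0$, the function $h_*$ is analytic and $\mathcal Lh_*=0$.
\item[(ii)] On $(0,\infty)$, each of $h_{T_n}$ and $h_*$ is obtained from the other by field operations, derivatives, exponentials and indefinite integrals. If no fractional rate is positive, then $h_{T_n}$ is an exponential polynomial there. Otherwise $h_*$ vanishes on no subinterval of $(0,\infty)$.
\end{itemize}
\end{lem}

\begin{proof}
(i) System \eqref{system} says that
\begin{equation}\label{pair}
(\partial+\lambda_j)y_j=f\quad(1\le j\le N),\qquad xf=\sum_jr_jy_j .
\end{equation}
Applying $P(\partial)$ to the last equation gives $\mathcal Lf=0$. If $f=0$, then $y_j=c_je^{-\lambda_jx}$ and $\sum_j r_jc_je^{-\lambda_jx}=0$, so $y=0$. Since $\mathcal L$ has order $N$, the map is bijective.

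Now take for $y_j$ the integrable function with $\int e^{izx}y_j(x)\,dx=\phi_*(z)/(\lambda_j-iz)$. Since $-i\phi_*'(z)=\sum_jr_j\phi_*(z)/(\lambda_j-iz)$, equations \eqref{pair} hold with $f=h_*$ in the sense of distributions. A distributional solution of \eqref{system} is analytic away from $0$.

(ii) We have $\phi_*(z)=\phi_{T_n}(z)\prod_\lambda(1-iz/\lambda)^{\lfloor p(\lambda)\rfloor}$. Hence
\[
\prod_\lambda(1+\partial/\lambda)^{\lfloor p(\lambda)\rfloor}h_{T_n}=h_*\qquad\text{on }(0,\infty),
\]
and each first order factor is inverted by exponentials and an integral. Finally, $h_*$ has positive mass on $(0,\infty)$ exactly when some $\lambda_j$ is positive.
\end{proof}

\subsection{The Galois group}
Let $V$ be the solution space of \eqref{system}, let $G$ be its Galois group over $\C(x)$, and let $G^0$ be the identity component. Put $\fs=[\Lie G,\Lie G]$, and let $\gamma\in G$ be the monodromy around $0$.

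\begin{pro}\label{group}
Let $N\ge2$. Then $\gamma$ is a pseudo-reflection with determinant $e^{2\pi i\rho}$, and $\fs$ is simple and acts irreducibly on $V$. Either $\fs=\mathfrak{sl}_N$, or $N\ge3$, $T_n$ is balanced, and $\fs$ is $\mathfrak{sp}_N$ for even $N$ and $\mathfrak{so}_N$ for odd $N$.
\end{pro}

\begin{proof}
A series $\sum_{k\ge0}c_kx^k$ solves \eqref{system} if $Rc_0=0$ and $(k-R)c_k=-\Lambda c_{k-1}$ for $k\ge1$. It then converges, because the pole at $0$ is simple. The matrix $R$ has rank one and trace $\rho>0$. So $c_0$ gives $N-1$ free parameters. If $\rho$ is an integer, the step $k=\rho$ imposes at most one condition and adds one parameter. There are therefore at least $N-1$ independent single-valued solutions, and $\gamma-I$ has rank at most one.

At $\infty$, a formal fundamental matrix is $(I+O(1/x))\diag(x^{r_j}e^{-\lambda_jx})$. As the $\lambda_j$ are real and distinct, there are two Stokes matrices. By (G3), in a suitable basis $v_1,\dots,v_N$ of $V$,
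\[
\Lambda\in\Lie G,\qquad \gamma=\widehat\gamma\,U_+U_-,\qquad \widehat\gamma=\diag(e^{2\pi ir_j})\in G,
\]
where $U_+,U_-\in G^0$ are upper and lower triangular and unipotent. This gives $\det\gamma$.

A $G^0$-stable subspace $W$ is $\Lambda$-stable, so it is spanned by some of the $v_j$. It is then stable under $\widehat\gamma$, $U_\pm$ and $\gamma$. We claim that $\gamma$ acts non-trivially on $W$ if $W\ne0$, and on $V/W$ if $W\ne V$. Otherwise, on that space, $\widehat\gamma U_+=U_-^{-1}$. Comparing diagonals gives $e^{2\pi ir_j}=1$ for some $j$, which is false. In particular $\gamma\ne I$, so $\gamma$ is a pseudo-reflection.

If the line $(\gamma-I)V$ lies in $W$, then $\gamma$ is trivial on $V/W$. If it does not, then $\gamma$ is trivial on $W$. By the claim, $W=0$ or $W=V$. Thus $G^0$ acts irreducibly. It follows that $\fs$ is semisimple and irreducible, and that $\Lie G\subset\fs\oplus\C I$. So (G4) applies.

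Suppose $\fs\ne\mathfrak{sl}_N$. Then $N\ge3$, and $\fs$ preserves a non-degenerate bilinear form $\langle\cdot,\cdot\rangle$, unique up to a scalar. Hence $G$ multiplies the form by a character $\chi$. The form does not vanish identically on the hyperplane fixed by $\gamma$, so $\chi(\gamma)=1$. Also $\chi(U_\pm)=1$, and so $\chi(\widehat\gamma)=1$. Therefore $\langle v_j,v_k\rangle\ne0$ forces $r_j+r_k=1$ and $\lambda_j+\lambda_k=d\chi(\Lambda)$. Non-degeneracy now gives \eqref{bal}.

If $N$ is odd, the form must be symmetric. If $N$ is even, then $\rho=N/2$ and $\det\gamma=1$. An orthogonal pseudo-reflection has determinant $-1$, so the form is alternating. In every case $\fs$ is simple.
\end{proof}

For $N\ge2$, let $\mathcal A\subset\End\mathcal V$ be the submodule with solution space $\fs$. Put $K_0=\overline{\C(x)}$, and let $\Omega/K_0$ be the PV extension of $\mathcal A$. Its Galois group is $G_{\rm ad}$, the adjoint group of $\fs$. This group is connected, and its only closed normal subgroups are $\{1\}$ and itself.

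\section{Closed forms for the density}\label{forms}

\subsection{Reduction to one special function}\label{reduction}
Throughout this subsection, $N\ge2$, $\lambda_N>0$, and $h_*$ lies in the last field of a chain $k_0\subset\dots\subset k_\ell$ on a disc centred in $(0,\infty)$. We allow steps of types (A) and (B), and steps $f_i=F(u)$ in which $u\in k_{i-1}$ is non-constant and $F$ solves \emph{any} homogeneous linear differential equation over $\C(z)$.

Starting from $K_0$, let $L_i/K_{i-1}$ be the PV extension of the linear equation used at step $i$, with $L_i=K_{i-1}$ for type (A). Put $K_i=\overline{L_i}$. Then $k_i\subset K_i$. We first show that a single step accounts for all of $\Omega$.

\begin{lem}\label{step}
There is an index $i$ such that $\Gal(\Omega K_{i-1}/K_{i-1})=G_{\rm ad}$ and $\Omega\subset L_i$. In particular, $\Gal(L_i/K_{i-1})$ maps onto $G_{\rm ad}$.
\end{lem}

\begin{proof}
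The Galois group of $\mathcal V$ over $K_\ell$ fixes $h_*\ne0$. By Lemma \ref{ode}(i), it fixes a non-zero vector of $V$. So its Lie algebra does not contain $\fs$. As this Lie algebra lies in $\fs\oplus\C I$, it does not map onto $\fs$. Hence $\Gal(\Omega K_\ell/K_\ell)\ne G_{\rm ad}$.

Let $i$ be the first index with $\Gal(\Omega K_i/K_i)\ne G_{\rm ad}$. By (G2), the group $\Gal(\Omega L_i/L_i)$ is normal in $G_{\rm ad}$, and its identity component is a proper subgroup. It is therefore trivial.
\end{proof}

We call this step $i$ \emph{decisive}. Next, we show that nesting of transcendental functions gives no advantage.

\begin{lem}\label{algebraic}
Suppose that the decisive step adjoins the solutions of $\mathcal F(u)$, where $\mathcal F$ is a module over $\C(z)$ and $u\in K_{i-1}$. Then $u\in K_0$, and $\Omega$ lies in the PV extension $E/K_0$ of $\mathcal F(u)$.
\end{lem}

\begin{proof}
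Write $K=K_{i-1}$, and let $\mathcal A_K$ be $\mathcal A$ regarded over $K$. By Lemma \ref{step}, $\mathcal A_K$ is irreducible and $\fs$ is a quotient of $\Lie\Gal(L_i/K)$. By (G1), $\mathcal A_K$ is a composition factor of $\End\mathcal F(u)$. Identify $\overline{\C(z)}$ with $\overline{\C(u)}\subset K$. Then $\mathcal A_K$ is a composition factor of $\mathcal B(u)$ for some irreducible module $\mathcal B$ over $\overline{\C(z)}$.

Suppose that $u\notin K_0$, so that $x$ and $u$ are algebraically independent. Let $A$ and $B$ be matrices of the dual $\mathcal A^*$ and of $\mathcal B$. On $\mathcal M=\mathcal A_K^*\otimes\mathcal B(u)$ define, for each derivation $\delta$ of $K$ over $\C$,
\[
\nabla_\delta=\delta-(\delta x)\,A(x)\otimes I-(\delta u)\,I\otimes B(u).
\]
The module structure of $\mathcal M$ is $\nabla_\partial$. The two matrices commute and each depends on one variable, so
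\begin{equation}\label{flat}
[\nabla_\delta,\nabla_\varepsilon]=\nabla_{[\delta,\varepsilon]} .
\end{equation}

\emph{Claim 1. A $K$-subspace $\mathcal N\subset\mathcal M$ that is stable under every $\nabla_\delta$ is $0$ or $\mathcal M$.}
Take the basis of $\mathcal N$ in reduced echelon form. If $\delta x=\delta u=0$, then $\nabla_\delta$ sends each basis vector to a vector of $\mathcal N$ with zero pivot entries, that is, to $0$. So all entries of the basis are algebraic over $\C(x,u)$. We may thus regard $x$ and $u$ as independent complex variables in a small bidisc.

Stability in both variables gives $\mathcal N=(Y(x)\otimes Z(u))\mathcal N_0$, where $Y$ and $Z$ are fundamental matrices of $\mathcal A^*$ and $\mathcal B$, and $\mathcal N_0$ is a constant subspace. Freezing $u$, we see that $(Y(x)\otimes I)\mathcal N_0$ is defined over $K_0$. Hence $\mathcal N_0$ is stable under the Galois group of $\mathcal A^*$ over $K_0$, acting on the first factor. In the same way, it is stable under the Galois group of $\mathcal B$, acting on the second. Both representations are irreducible, so the product group acts irreducibly on their tensor product. The claim follows.

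\emph{Claim 2. Let $\mathcal T$ be the space of derivations of $K$ over $K_0$, made a differential module by $\delta\mapsto[\partial,\delta]$. All its composition factors are trivial.}
Filter $\mathcal T$ by the submodules $\mathcal T_j$ of derivations that vanish on $K_j$. Restriction identifies $\mathcal T_{j-1}/\mathcal T_j$ with the space of derivations $L_j\to K$ over $K_{j-1}$. By (G1), this space has a finite basis of derivations commuting with $\partial$, as required.

Now fix an irreducible submodule $\mathcal M_0$ of $\mathcal M$. Let $\mathcal N$ be the largest submodule all of whose composition factors are isomorphic to $\mathcal M_0$. The map
\[
\mathcal T\otimes_K\mathcal N\to\mathcal M/\mathcal N,\qquad\delta\otimes w\mapsto\nabla_\delta w \bmod\mathcal N,
\]
is well defined and $K$-linear, and by \eqref{flat} it is a homomorphism of differential modules. By Claim 2, every composition factor of its image is isomorphic to $\mathcal M_0$. The maximality of $\mathcal N$ forces the image to be zero. Every derivation of $K$ lies in $K\partial+\mathcal T$, so Claim 1 gives $\mathcal N=\mathcal M$.

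Thus all composition factors of $\mathcal M$ are isomorphic. But $\mathcal M$ has the subquotient $\mathcal A_K^*\otimes\mathcal A_K$, which contains both the trivial module and, by the adjoint action, $\mathcal A_K$. This contradiction shows that $u\in K_0$.

Finally, suppose that $\Omega\not\subset E$. Then $\Omega\cap E=K_0$, and $\Gal(\Omega E/K_0)=G_{\rm ad}\times\Gal(E/K_0)$. For $1\le j\le i-1$, the group $J_j=\Gal(\Omega EK_j/K_j)$ is normal in $J_{j-1}$ by (G2), and projects onto $G_{\rm ad}$. If $J_{j-1}$ contains $G_{\rm ad}\times1$, then $J_j$ contains the commutator group $[G_{\rm ad}\times1,J_j]=G_{\rm ad}\times1$. By induction, so does $J_{i-1}$. This subgroup fixes $EK=L_i$ pointwise but not $\Omega$, contrary to Lemma \ref{step}.
\end{proof}

The next lemma replaces an algebraic argument by a linear one. Call a module $\mathcal W$ over $\C(z)$ \emph{admissible} if it has the following three properties.
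\begin{itemize}
\item Its solutions continue meromorphically along all paths in $\C\setminus\{0\}$, and it is regular singular at $0$.
\item Its exponential parts at $\infty$ are multiples of $z$.
\item The derived algebra $\tilde\fs$ of the Lie algebra of its Galois group is simple and acts irreducibly.
\end{itemize}

\begin{lem}\label{linear}
Let $\mathcal W$ be admissible and let $\tau\in K_0$ be non-constant. Suppose that $\Omega$ lies in the PV extension of $\mathcal W(\tau)$ over $K_0$. Then, for some $c\in\C\setminus\{0\}$, there is a Lie algebra isomorphism $\iota:\fs\to\tilde\fs$ that commutes with the Galois group $\mathbf G$ of $\mathcal V\oplus\mathcal W(cx)$ over $\C(x)$.
\end{lem}

\begin{proof}
Let $\tilde{\mathcal A}\subset\End\mathcal W$ have solution space $\tilde\fs$. The Galois group of $\mathcal W(\tau)$ over $K_0$ maps onto $G_{\rm ad}$, and this map identifies $\tilde\fs$ with $\fs$. So there is an isomorphism $\mathcal A\to\tilde{\mathcal A}(\tau)$ over $K_0$ that preserves brackets.

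Embed $K_0$ in the field of convergent Puiseux series in $1/x$. The exponential parts of $\mathcal A$ are multiples of $x$, not all zero. Hence $\tau\to\infty$ as $x\to\infty$. The exponential parts of $\tilde{\mathcal A}(\tau)$ are then multiples of the unbounded part of the series $\tau$. It follows that
\[
\tau=cx+O(1),\qquad c\ne0 .
\]

By means of a cyclic vector, take the matrix $B(z)$ of $\mathcal W$ in companion form. The exponential parts have degree at most one, so the Newton polygon shows that $B$ is bounded near $\infty$. Let $Z$ be a fundamental matrix along the segment from $\tau(x)$ to $cx$, and put $\Phi(x)=Z(cx)Z(\tau(x))^{-1}$. For a suitable integer $e$, the matrix $\Phi$ is holomorphic and single-valued in $x^{-1/e}$ for large $|x|$. The segment has bounded length, so $\Phi$ and $\Phi^{-1}$ are bounded by Gronwall's inequality. Thus they are convergent power series in $x^{-1/e}$.

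Conjugation by $\Phi$ carries $\tilde{\mathcal A}(\tau)$ to $\tilde{\mathcal A}(cx)$. Enlarging $e$ if necessary, we obtain an isomorphism $g:\mathcal A\to\tilde{\mathcal A}(cx)$ that preserves brackets and is meromorphic in $x^{-1/e}$ at $\infty$. As a solution of $\mathcal A^*\otimes\tilde{\mathcal A}(cx)$, the matrix $g$ continues meromorphically to all $x^{1/e}\ne0$. It is single-valued there because it is so near $\infty$, and it has moderate growth at $0$. Hence $g$ is rational in $x^{1/e}$.

The induced isomorphism $\iota:\fs\to\tilde\fs$ therefore commutes with $\mathbf G^0$. For $\sigma\in\mathbf G$, so does $\sigma\iota\sigma^{-1}$. By Schur's lemma, it is a scalar multiple of $\iota$. Both maps preserve brackets, so the scalar is $1$.
\end{proof}

\begin{pro}\label{necessary}
If the decisive step is of type {\rm(B)}, then $\fs\cong\mathfrak{sl}_2$. If it is of type {\rm(C)}, then either $\fs\cong\mathfrak{sl}_2$, or $N=3$, $\lambda_1+\lambda_3=2\lambda_2$ and $r_1=r_3$.
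\end{pro}

\begin{proof}
For type (B), the simple algebra $\fs$ is a subquotient of $\mathfrak{gl}_2$, so it is $\mathfrak{sl}_2$.

Consider type (C), with $\mathcal F$ the module of \eqref{hypeq}, and assume $\fs\not\cong\mathfrak{sl}_2$. By Lemma \ref{algebraic}, $u\in K_0$ and $\Gamma=\Gal(E/K_0)$ maps onto $G_{\rm ad}$. Let $\pi:\Lie\Gamma\to\fs$ be the induced map. Embed $K_0$ in the Puiseux series in $1/x$, and take $\xi\in\Lie\Gamma$ from (G3). Then $\xi_1=\pi(\xi)$ is conjugate to the traceless part of $-\Lambda$.

In particular, $\xi\ne0$. Therefore $d=m-m'\ge1$ and $u\to\infty$. Put $\tau=d\,u^{1/d}$, and let $c$ be the coefficient of $x$ in $\tau$. By \eqref{hypformal}, $c\ne0$ and
\begin{equation}\label{polygon}
\text{the non-zero eigenvalues of $\xi$ are the numbers $c\zeta$, $\zeta^d=1$, each simple.}
\end{equation}

\emph{The rates.} Let $\Lie\Gamma$ act on the direct sum of the composition factors of the solution space of $\mathcal F(u)$. The kernel is a nilpotent ideal, so $\pi$ vanishes on it. The image is reductive, hence of the form $\fs\oplus\mathfrak k$, with $\pi$ the first projection. Choose a composition factor $W$ on which $\fs$ acts non-trivially. Then $W=W_1\otimes W_2$, with $W_1$ and $W_2$ irreducible for $\fs$ and $\mathfrak k$, and $\xi$ acts as $\xi_1\otimes I+I\otimes\xi_2$.

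The $\lambda_j$ are real and distinct. So $\xi_1$ lies in a Cartan subalgebra of $\fs$, and every root takes a real non-zero value on it. Call a root positive if this value is positive. There is a chain of weights of $W_1$, from the highest to the lowest, whose successive differences are simple roots. Every simple root occurs among these differences, because $\fs$ is simple. The weights in the chain take distinct real values on $\xi_1$. Adding any eigenvalue $b$ of $\xi_2$, we obtain distinct collinear eigenvalues of $\xi$.

By \eqref{polygon}, at most three distinct eigenvalues of $\xi$ are collinear, and three collinear ones have the form $-c\zeta,0,c\zeta$. So $\fs$ has rank at most two. By Proposition \ref{group}, it is $\mathfrak{sl}_3$ or $\mathfrak{sp}_4\cong\mathfrak{so}_5$. For a highest weight with coordinates $(n_1,n_2)\ne(0,0)$, the chain has $1+2n_1+2n_2$ terms in the first case and $1+3n_1+4n_2$ terms in the second. Hence $\fs=\mathfrak{sl}_3$, $N=3$, and $W_1$ is the standard representation or its dual.

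The three eigenvalues $-c\zeta,0,c\zeta$ are equally spaced, so $\lambda_1+\lambda_3=2\lambda_2$. Their sum is $3b$, so $b=0$. As $c\zeta$ is a simple eigenvalue, $\dim W_2=1$. Changing the branch of $u^{1/d}$, we may take $\zeta=1$.

\emph{The shapes.} Let $\mathcal F_1$ be obtained from $\mathcal F$ by substituting $(z/d)^d$ for $z$, so that $\mathcal F(u)=\mathcal F_1(\tau)$. Let $\mathcal W$ be the composition factor of $\mathcal F_1$ over $\C(z)$ that has $z$ among its exponential parts.

We check that $\mathcal W$ remains irreducible over $\overline{\C(z)}$. The identity component of its Galois group corresponds to a finite extension of $\C(z)$ that is unramified outside $0$ and $\infty$, hence to some $\C(z^{1/e})$. Over this field, $\mathcal W$ is a direct sum of mutually conjugate irreducible modules. These have the same exponential parts, because the parts are polynomials in $z$. The part $z$ occurs only once, so there is only one summand.

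Only one composition factor carries the eigenvalue $c$ of $\xi$. So the solution space of $\mathcal W(\tau)$ is isomorphic to $W$. Thus $\mathcal W$ has dimension three, has exponential parts $z,0,-z$, and is admissible with $\tilde\fs=\mathfrak{sl}_3$. The kernel of $\Gamma$ on $W$ has finite normal image in $G_{\rm ad}$, hence trivial image. So $\Omega$ lies in the PV extension of $\mathcal W(\tau)$, and Lemma \ref{linear} applies.

By (G1), the isomorphism $\iota$ comes from an isomorphism of modules over $\C(x)$. It therefore preserves exponential parts and formal monodromy. In $\End\mathcal W$, the two extreme exponential parts $\pm2z$ have formal monodromy $e^{2\pi i(\kappa-\kappa)}=1$, by \eqref{hypformal}. In $\mathcal A$, the two extreme parts $\pm(\lambda_3-\lambda_1)x$ have formal monodromy $e^{\pm2\pi i(r_1-r_3)}$. Hence $r_1=r_3$.
\end{proof}

\subsection{The classification}
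We can now state the first main result. For the negative half-line, apply it to $-T_n$.

\begin{thm}\label{main}
Let $T_n$ be as in \eqref{Tn}. Its pdf has a closed form on $(0,\infty)$, in the sense of Definition \ref{closed}, if and only if one of the following holds.
\begin{itemize}
\item[(i)] No fractional rate is positive.
\item[(ii)] $N\le2$.
\item[(iii)] $N=3$, $\lambda_1+\lambda_3=2\lambda_2$ and $r_1=r_3$.
\item[(iv)] $N=3$, $\lambda_1+\lambda_3=2\lambda_2$, $r_2=\frac12$ and $r_1+r_3=1$.
\end{itemize}
The same criterion holds for the distribution function.
\end{thm}

\begin{proof}
Closed forms are preserved by differentiation and integration. By Lemma \ref{ode}(ii), it is enough to consider $h_*$.

Suppose that $h_*$ has a closed form and that (i) and (ii) fail. Lemma \ref{step} gives a decisive step, which cannot be of type (A). By Proposition \ref{necessary}, either (iii) holds or $\fs\cong\mathfrak{sl}_2$. In the latter case, Proposition \ref{group} shows that $\fs=\mathfrak{so}_3$, $N=3$ and $T_n$ is balanced. This is (iv).

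Conversely, $h_*=0$ on $(0,\infty)$ in case (i), and $\mathcal L$ has order at most two in case (ii). In the other two cases, put $\Delta=\lambda_3-\lambda_2$ and $h_*(x)=e^{-\lambda_2x}v(\Delta x)$. Then $\mathcal Lh_*=0$ becomes
\begin{equation}\label{third}
x(v'''-v')+(3-\rho)v''-(r_1-r_3)v'-(1-r_2)v=0 .
\end{equation}
In case (iii), the substitution $z=x^2/4$ turns \eqref{third} into
\[
\theta\Big(\theta-\frac12\Big)\Big(\theta+\frac{1-\rho}2\Big)v=z\Big(\theta+\frac{1-r_2}2\Big)v,
\]
which has the form \eqref{hypeq}.

For case (iv), recall that the products of two solutions of $w''+aw'+bw=0$ span the solutions of
\[
v'''+3av''+(2a^2+a'+4b)v'+(4ab+2b')v=0 .
\]
Take $a=1/(2x)$ and $b=-(x+2r_1-1)/(4x)$. Since $\rho=3/2$, the last equation is \eqref{third} divided by $x$. So $v$ is obtained by steps of type (B).
\end{proof}

\begin{rem}
(a) When all three fractional rates are positive, the exceptional formulas are short. Put $C=\lambda_1^{r_1}\lambda_2^{r_2}\lambda_3^{r_3}/\Gamma(\rho)$. In case (iii), termwise inversion of the Laplace transform gives
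\begin{equation}\label{f12}
h_*(x)=Cx^{\rho-1}e^{-\lambda_2x}\,{}_1F_2\Big(r_1;\frac\rho2,\frac{\rho+1}2;\frac{\Delta^2x^2}4\Big).
\end{equation}
In case (iv), $e^{x/2}w$ solves Kummer's equation with parameters $r_1/2$ and $1/2$. Selecting the solution of \eqref{third} with exponent $1/2$ at the origin gives
\[
h_*(x)=Cx^{1/2}e^{-\lambda_3x}\,{}_1F_1\Big(\frac{r_1}2;\frac12;\Delta x\Big)\,{}_1F_1\Big(\frac{r_1+1}2;\frac32;\Delta x\Big).
\]
Identities of this kind are classical, and we do not claim them as new. The content of Theorem \ref{main} is that there are no other cases.

(b) The proof also settles two smaller classes of formulas. Let some fractional rate be positive. By Proposition \ref{necessary}, steps (A) and (B) suffice exactly in cases (ii) and (iv). Algebraic operations, exponentials and integrals suffice exactly when $N=1$, since such steps have solvable Galois groups and cannot be decisive.
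\end{rem}

\begin{cor}\label{quadratic}
Let $Z$ be a standard Gaussian vector and let $M$ be a positive definite matrix. The pdf of $Z^{\top}MZ$ has a closed form on $(0,\infty)$ if and only if $M$ has at most two eigenvalues of odd multiplicity, or exactly three and these are in harmonic progression.
\end{cor}

\begin{proof}
An eigenvalue $\mu$ of multiplicity $k$ gives the rate $1/(2\mu)$ with shape $k/2$. So the fractional rates come from the odd multiplicities, and every $r_j$ equals $1/2$.
\end{proof}

\begin{exmp}
The pdf of $Z_1^2+2Z_2^2+3Z_3^2$ has no closed form. In contrast, $3,4,6$ are in harmonic progression. By \eqref{f12} and the product formula for Bessel functions, $3Z_1^2+4Z_2^2+6Z_3^2$ has pdf
\[
\frac{\sqrt{2\pi x}}{48}\,e^{-x/8}\,I_{1/4}(x/48)\,I_{-1/4}(x/48),\qquad x>0 .
\]
\end{exmp}

\begin{rem}
For the rates $1,3,4$, all with shape $1/2$, the pdf is a constant multiple of $x^{1/2}e^{-4x}\sum_{k\ge0}a_kx^k/k!$, where
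\[
a_k=\frac1{(2k+1)\binom{2k}k}\sum_{j=0}^k\binom{2j}j\binom{2k-2j}{k-j}3^j .
\]
The $a_k$ grow at most exponentially, and their denominators divide $\operatorname{lcm}(1,\dots,2k+1)$. So the series is an $E$-function. By Theorem \ref{main}, it is a further negative answer to Siegel's question \cite{FJ}. Its exponents are collinear, and it remains a negative answer when compositions and integrals are allowed.
\end{rem}

\subsection{Comparison of linear combinations}
One could adopt the densities of some linear combinations as new special functions, and try to express the rest through them. Let $\mathcal C$ be any family of r.v.s of the form \eqref{Tn}. We mark the objects attached to a member $\tilde T\in\mathcal C$ with a tilde. A \emph{closed form relative to $\mathcal C$} is defined by adding a fourth type of step to Definition \ref{closed}.
\begin{itemize}
\item[(D)] $f_i=F(u)$, where $u\in k_{i-1}$ and $F$ is any local solution of $\tilde{\mathcal L}F=0$, for some $\tilde T\in\mathcal C$.
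\end{itemize}
By Lemma \ref{ode}, this makes available the pdf and the distribution function of every $\tilde T\in\mathcal C$, on both half-lines and at arbitrary arguments.

We call $T_n$ and $\tilde T$ \emph{equivalent} if $N=\tilde N$ and, for some real $a\ne0$ and $b$, the set $\{(\lambda_j,r_j)\}_{j\le N}$ equals
\[
\{(a\tilde\lambda_j+b,\ \tilde r_j)\}_{j\le N}\qquad\text{or}\qquad\{(a\tilde\lambda_j+b,\ 1-\tilde r_j)\}_{j\le N}.
\]

\begin{thm}\label{compare}
Suppose that none of the conditions {\rm(i)--(iv)} of Theorem \ref{main} holds. Then $h_{T_n}$ has a closed form on $(0,\infty)$ relative to $\mathcal C$ if and only if some member of $\mathcal C$ is equivalent to $T_n$.
\end{thm}

\begin{proof}
Again it suffices to consider $h_*$. Suppose that it has a relative closed form. By hypothesis and Proposition \ref{group}, $N\ge3$ and $\fs\not\cong\mathfrak{sl}_2$. By Proposition \ref{necessary}, the decisive step is of type (D), for some $\tilde T\in\mathcal C$. Its Galois group is not solvable, so $\tilde N\ge2$. By Proposition \ref{group}, $\tilde{\mathcal V}$ is admissible. Lemmas \ref{algebraic} and \ref{linear} give $c\ne0$ and an isomorphism $\iota:\fs\to\tilde\fs$ commuting with the Galois group $\mathbf G$ of $\mathcal V\oplus\tilde{\mathcal V}(cx)$.

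Apart from $\mathfrak{sl}_2\cong\mathfrak{so}_3$, the only coincidence among the algebras of Proposition \ref{group} is $\mathfrak{sp}_4\cong\mathfrak{so}_5$. The monodromy around $0$ acts on $\mathfrak{sp}_4$ with infinite order, since it is a pseudo-reflection of determinant $1$. It acts on $\mathfrak{so}_5$ with order two, since there the determinant is $-1$. As $\iota$ commutes with the monodromy, this coincidence does not occur. Hence $N=\tilde N$, and the two algebras are of the same type.

All automorphisms of $\mathfrak{sp}_N$, and of $\mathfrak{so}_N$ for odd $N$, are inner. Those of $\mathfrak{sl}_N$ are inner up to duality. So $\iota$ is induced by a linear isomorphism from $V$ to $\tilde V$ or to $\tilde V^*$. By Schur's lemma, as representations of $\mathbf G$,
\[
V\cong\tilde V\otimes\chi\qquad\text{or}\qquad V\cong\tilde V^*\otimes\chi
\]
for some character $\chi$. Put $\epsilon=1$ in the first case and $\epsilon=-1$ in the second.

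The monodromy fixes a hyperplane pointwise in each of $V$, $\tilde V$ and $\tilde V^*$. Since $N\ge3$, two hyperplanes have a non-zero common vector, so $\chi$ equals $1$ on the monodromy. It also equals $1$ on the Stokes matrices, and therefore on the formal monodromy. Comparing exponential parts and formal monodromies, we obtain, after renumbering,
\[
\lambda_j=\epsilon c\,\tilde\lambda_j+b,\qquad r_j\equiv\epsilon\,\tilde r_j\pmod 1,
\]
for a constant $b$. The rates are real and distinct, so $a=\epsilon c$ and $b$ are real. Thus $T_n$ and $\tilde T$ are equivalent.

Conversely, let $\tilde T\in\mathcal C$ be equivalent to $T_n$, and write $h_*(x)=e^{-bx}F(ax)$. Then $F$ is annihilated by the operator \eqref{scalar} formed with the rates $\tilde\lambda_j$ and the numbers $\tilde r_j$ or $1-\tilde r_j$. In the first case, $\tilde{\mathcal L}F=0$.

In the second case, $\tilde Q$ is replaced by $\tilde P'-\tilde Q$, so the operator is $x\tilde P(\partial)+\tilde Q(\partial)$. Up to sign, the substitution $x\mapsto-x$ turns it into $x\tilde P(-\partial)-\tilde Q(-\partial)$, the adjoint of $\tilde{\mathcal L}$. Up to a rational factor, the solutions of the adjoint equation are linear combinations of quotients of Wronskians of solutions of $\tilde{\mathcal L}$. In both cases, $h_*$ has a closed form relative to $\mathcal C$.
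\end{proof}

\begin{cor}\label{fewer}
Let $n\ge2$. Suppose that the weights in \eqref{Tn} are positive, that the $2n$ rates are distinct, and that no $p_j$ or $q_j$ is an integer. Then $h_{T_n}$ has no closed form on either half-line, even relative to the family of all combinations \eqref{Tn} with fewer than $n$ terms.
\end{cor}

\begin{proof}
Here $N=2n\ge4$, and there are fractional rates of both signs. Every member of the family has $\tilde N\le2n-2$. Apply Theorem \ref{compare} to $T_n$ and to $-T_n$.
\end{proof}

In particular, under these assumptions the BG mixture of \cite{BV} cannot be replaced by any finite expression of the above kind in BG densities.

\section{The associated L\'evy process}\label{process}

Let $\{T_n(t)\}_{t\ge0}$ be the L\'evy process with cf $\phi_{T_n}^{\,t}$. Then $T_n(t)$ is again of the form \eqref{Tn}, with the same rates and with shapes $t\,p(\lambda)$. So Theorem \ref{main} applies at each time $t>0$.

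\subsection{Call prices in stock models}
As in \cite{BV,KT}, let the stock price under the pricing measure be $S_t=S_0e^{T_n(t)}$. Assume that every positive rate exceeds $1$, so that $\mathbb E S_t<\infty$. With interest rate $r_0$, the price of a European call with maturity $t$ and strike $K$ is
\[
\pi_t(K)=e^{-r_0t}\,\mathbb E(S_t-K)^+ .
\]

\begin{cor}
Fix $t>0$. As a function of $K\in(S_0,\infty)$, the price $\pi_t$ has a closed form if and only if $T_n(t)$ satisfies one of the conditions of Theorem \ref{main}. On $(0,S_0)$, the same holds with $-T_n(t)$ in place of $T_n(t)$. If $T_n$ has at least four distinct rates, not all of one sign, then for every $t$ outside a discrete set, $\pi_t$ has no closed form on any interval of strikes.
\end{cor}

\begin{proof}
For $K\ne S_0$, differentiating twice gives
\[
K\pi_t''(K)=e^{-r_0t}\,h_{T_n(t)}\big(\log(K/S_0)\big).
\]
Closed forms are preserved by differentiation, integration and composition with $\exp$ and $\log$. The first two assertions now follow from Theorem \ref{main}. For the last, exclude the discrete set of times at which some $t\,p(\lambda)$ is an integer. At any other time, $T_n(t)$ has at least four fractional rates, including both signs.
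\end{proof}

\end{document}
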